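# Federated Learning with Integrated Sensing, Communication, and Computation: Minimax Rates for Every Sensing Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with integrated sensing, communication, and computation (FL-ISCC), devices collect samples during training, so the objective changes from round to round. Liang, Chen and Jiang stated convergence bounds for two algorithms in this setting, FedAVG-ISCC and FedSGD-ISCC. We correct and strengthen these bounds and determine the optimal dependence on the sensing schedule for smooth non-convex losses. We show the following.

1) The earlier bounds fail as stated: under uniform sensing, both algorithms can stay bounded away from stationarity, even without noise or heterogeneity.
2) Occasional resets to the initial model restore convergence for every level of gradient dissimilarity, without a bounded-loss assumption.
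3) For every schedule shared equally among the devices, the resulting rate is optimal up to a universal constant among all randomized gradient methods, provided that there is one local step or the dissimilarity is not small.
4) Under uniform sensing over $T$ rounds, the optimal rate is $\Theta(T^{-2/3})$ with exact gradients and $\Theta(T^{-2/5})$ with stochastic gradients. Sensing in doubling bursts recovers the fixed-dataset rates up to a logarithm.

## I. Introduction

Edge intelligence in 6G networks is expected to learn from data that devices are still acquiring. Federated learning (FL) [2] keeps such data on the devices, and FL-ISCC makes acquisition part of the training loop. In each round, a device senses new samples, trains on everything it has stored, and uploads the result over the air. The designer must therefore choose a sensing schedule, and needs to know how this choice affects convergence.

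### A. Related work

For fixed datasets, FedAVG converges under any bounded gradient dissimilarity, and a separate server step size suppresses client drift [3], [4]. For over-the-air aggregation, Cao et al. [5] separated the effects of biased and unbiased errors. We use these techniques in our one-round estimate.

For accumulating datasets, our starting point is Theorem 1 of Liang, Chen and Jiang [1]. Among later works, the closest is that of Karbalayghareh, Love and Brinton [6]. They analyze the same non-convex stationarity measure with a richer sensing model, assuming that every sample loss is bounded above and below. Jiang, Meng and Masouros [7] instead use a fixed population loss satisfying the Polyak–Łojasiewicz condition. Cumulative objectives with strongly convex losses are studied in [8], [9].

In online non-convex optimization, sums of squared gradient norms are known as local regret [10]. Guan, Zhou and Liang [11] showed that online gradient descent is optimal when the variation of the function *values* is bounded. A gradient bound, as assumed in [1], does not control that variation on an unbounded domain. Restarts are a classical response to non-stationarity in convex problems [12], and restart tests based on function values appear in [13].

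### B. Motivation and contribution

To our knowledge, no earlier result determines the attainable rate of FL-ISCC for smooth non-convex losses under a gradient bound. Our contributions are as follows.

- **Failure of warm starts:** Proposition 1 is a one-dimensional counterexample to Theorems 1 and 2 of [1]. Decreasing the step size over time does not remove it.
- **Convergence analysis:** Theorem 1 gives a valid sensing term and removes both the restriction $\alpha^2<2$ and the non-IID error floor of [1]. It covers the original algorithm and two reset rules. One rule needs no knowledge of the schedule and competes with every partition of the rounds.
- **Optimality:** Theorem 2 gives matching upper and lower bounds for each individual schedule. The new ingredient is a fixed landscape containing many hard problems, among which incoming samples select by changing only a linear term.
- **Schedule design:** Corollaries 1 and 2 separate uniform sensing from burst sensing by a polynomial factor in $T$.

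## II. System Model

### A. FL-ISCC framework

A server and $N$ devices train a model $w\in\mathbb R^q$ for $T$ rounds, starting from $w_0$. In round $t$, device $n$ adds a batch $\mathcal D_t^n$ to its stored dataset, which becomes $\mathcal S_t^n$. Batches may be empty after round 1. Omitting $n$ denotes the union over devices, and $D_t^n,S_t^n,D_t,S_t$ denote the corresponding sizes. The data are arbitrary but fixed in advance.

Let $F(w;\mathcal A)$ be the average sample loss on a dataset $\mathcal A$, and put
$$F_t^n=F(\cdot\,;\mathcal S_t^n),\qquad \rho_t^n=S_t^n/S_t,\qquad F_t=\sum_n\rho_t^nF_t^n .$$
Performance is measured by
$$\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_t(w_t)\|^2 .$$
The measure in [1] differs only by a shift of index, and is at most $\mathcal E_T+\|\nabla F_1(w_0)\|^2/T$.

### B. Global model update

After sensing, round $t$ starts from a point $\hat w_t$. Either $\hat w_t=w_{t-1}$, or the server *resets* and takes $\hat w_t=w_0$. Each device performs $\tau$ steps
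$$w^n_{t,0}=\hat w_t,\qquad w^n_{t,i+1}=w^n_{t,i}-\eta_tg^n_{t,i},$$
where $g^n_{t,i}$ is a stochastic gradient of $F_t^n$ at $w^n_{t,i}$. The server obtains
$$w_t=\hat w_t+\frac{\gamma_t}{\eta_t\tau}\sum_n\rho_t^n\,(w^n_{t,\tau}-\hat w_t)+\varepsilon_t ,\tag{1}$$
where $\gamma_t$ is the server step size and $\varepsilon_t$ is the communication error.

FedAVG-ISCC of [1] is the case $\gamma_t=\eta_t\tau$ without resets. FedSGD-ISCC additionally has $\tau=1$ and exact gradients.

### C. Communication model

Let $\mathbb E_t$ denote expectation given the history up to and including the reset decision of round $t$. We allow any square-integrable error, possibly correlated with the local updates, and write
$$\bar\varepsilon_t=\mathbb E_t\varepsilon_t,\qquad \tilde\varepsilon_t=\varepsilon_t-\bar\varepsilon_t .$$
This includes the misalignment and receiver noise of over-the-air aggregation.

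## III. Convergence Analysis and Performance Evaluation

Throughout, $\lesssim$ and $\gtrsim$ hide universal constants only, and $L,\Delta,G>0$.

### A. Assumptions and preliminaries

**Assumption 1 (Smoothness and initial gap).** Each $F_t^n$ has an $L$-Lipschitz gradient, and $F_t(w_0)-\inf F_t\le\Delta$ for all $t$.

For non-negative losses, any bound on the loss of the untrained model can serve as $\Delta$.

**Assumption 2 (Gradient bound).** For all $w$ and all non-empty batches,
$$\|\nabla F(w;\mathcal D_s)-\nabla F(w;\mathcal D_t)\|\le2G .$$

This holds if batch gradients have norm at most $G$, which is the gradient bound of [1] taken uniformly in $w$, with $G_t=G^2$.

**Assumption 3 (Stochastic gradients).** Given the past, each $g^n_{t,i}$ is unbiased with variance at most $\sigma^2$. Devices sample independently within a round.

**Assumption 4 (Bounded dissimilarity).** For some $\alpha\ge1$ and $\beta\ge0$, and all $t,w$,
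$$\sum_n\rho_t^n\|\nabla F_t^n(w)\|^2\le\alpha^2\|\nabla F_t(w)\|^2+\beta^2 .$$

The schedule enters through the fraction of new samples between two rounds,
$$d(s,t)=1-\frac{\min\{S_s,S_t\}}{\max\{S_s,S_t\}} .$$

**Lemma 1.** For all $s,t,w$, we have $\|\nabla F_s(w)-\nabla F_t(w)\|\le2G\,d(s,t)$.

*Proof.* If $S_s=S_t$, the functions coincide. If $S_s<S_t$, then $F_t-F_s=d(s,t)\,[F(\cdot\,;\mathcal S_t\setminus\mathcal S_s)-F_s]$. Both functions in the bracket are convex combinations of batch losses, so Assumption 2 applies. ∎

Up to numerical constants, the bound stated in Theorem 1 of [1] is
$$\frac1{2-\alpha^2}\Bigg[\frac{\Delta}{T\eta\tau}+\frac{\sum_t\mathbb E\|\varepsilon_t\|^2}{T\eta^2\tau^2}+L\eta\sigma^2\sum_n(\rho^n)^2+\bar s\big(\beta^2+L^2\eta^2(\tau-1)\sigma^2\big)+\frac{\alpha^2G^2}{T}\sum_{t\ge2}\frac{D_t^2}{S_{t-1}^2}\Bigg],\tag{2}$$
where $\bar s=\frac1T(1+\sum_{t\ge2}S_t^2/S_{t-1}^2)\ge1$. We call sensing *uniform* if all $D_t^n$ are equal. For uniform sensing with identical devices and no noise, (2) is $O(1/T)$. The next result shows that this conclusion is false.

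**Proposition 1.** Consider uniform sensing with exact gradients, $\varepsilon_t=0$ and no resets. Let $\gamma_t$ be non-increasing, with $0<\eta_t\tau\le\gamma_t\le1/L$. There are non-negative, $L$-smooth, $G$-Lipschitz sample losses on $\mathbb R$, identical across devices and all equal to $\Delta$ at $w_0$, such that
$$|F_t'(w_t)|^2\ge\frac{\min\{G^2,L\Delta\}}{60}\qquad\text{for every }t\ge1 .$$

*Proof.* See Appendix A. ∎

The proofs in [1] apply smoothness to $F_t(w_t)-F_{t-1}(w_{t-1})$ as though both terms involved one function. The omitted term $(F_t-F_{t-1})(w_{t-1})$ can grow with the distance travelled and cancel all progress.

### B. Convergence analysis for FedAVG-ISCC

We impose the step-size conditions
$$L\gamma_t\le\tfrac12,\qquad \alpha^2A_t\le\tfrac15,\qquad\text{where }A_t=L^2\eta_t^2\tau(\tau-1).\tag{3}$$
For $\alpha^2<2$, they follow from the conditions used to prove Theorem 1 of [1]. Define
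$$\Xi_t=\underbrace{\frac{\mathbb E\|\bar\varepsilon_t\|^2}{\gamma_t^2}+\frac{L\,\mathbb E\|\tilde\varepsilon_t\|^2}{\gamma_t}}_{\text{communication errors}}+\underbrace{\frac{L\gamma_t\sigma^2}{\tau}\sum_n(\rho_t^n)^2}_{\text{gradient variance}}+\underbrace{A_t\Big(\beta^2+\frac{\sigma^2}{\tau}\Big)}_{\text{local updates}} .$$

Let $P_t=\mathbb E\|\nabla F_t(\hat w_t)\|^2$. The next lemma measures the progress of round $t$ on the objective of any reference round $c$.

**Lemma 2.** Under Assumptions 1–4 and (3), we can write $w_t-\hat w_t=-\gamma_t(m_t+\zeta_t)$, where $\mathbb E_t\zeta_t=0$ and $L\gamma_t\mathbb E\|\zeta_t\|^2\le2\Xi_t$. For every round $c$ and every $\omega\ge2Gd(c,t)$,
$$\frac{\gamma_t}{8}P_t\le\mathbb E\big[F_c(\hat w_t)-F_c(w_t)-\gamma_t\omega\|m_t\|\big]+\gamma_t(24\omega^2+5\Xi_t).\tag{4}$$
Moreover,
$$\mathbb E\|\nabla F_t(w_t)\|^2\le6P_t+9\Xi_t .\tag{5}$$

*Proof.* See Appendix B. ∎

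We consider two reset rules.

- *Scheduled resets* occur in the first round of each interval of a prescribed partition of $\{1,\dots,T\}$.
- *Guarded resets* use $X_t=F_t(w_{t-1})-F_t(w_0)$. The server resets if $X_t>2\Delta$, does not reset if $X_t<\Delta$, and may do either in between.

The guard needs $X_t$ only to accuracy $\Delta/2$, so each device evaluates its loss and sends one extra scalar. It leaves the algorithm unchanged on any run in which the trained model never becomes worse than the untrained one.

**Theorem 1.** Let Assumptions 1–4 and (3) hold. Let $\mathcal P$ be a partition of the rounds into intervals, with $\gamma_t=\gamma_I$ on each $I\in\mathcal P$. Then
$$\mathcal E_T\lesssim\underbrace{\frac1T\sum_{I\in\mathcal P}\frac{\Delta}{\gamma_I}}_{\text{initialization}}+\underbrace{\frac{G^2}{T}\sum_{I\in\mathcal P}\Omega_I}_{\text{sensing}}+\frac1T\sum_{t=1}^T\Xi_t\tag{6}$$
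in each of the following cases.

(a) Resets are scheduled by $\mathcal P$, and $\Omega_I=\min_{c\in I}\sum_{t\in I}d(c,t)^2$. A single interval gives the algorithm without resets.

(b) Resets are guarded, and $\Omega_I=|I|\,d(\min I,\max I)^2$. The bound holds for all such partitions simultaneously.

(c) There are no resets, $\Omega_I$ is as in (b), and $\Delta$ is replaced by $\max_t(\mathbb EF_t(w_{t-1})-\inf F_t)$.

If there are no resets, $\gamma_t=\gamma$, and all sample losses lie in $[0,\bar f]$, then the first two terms of (6) may also be replaced by $\bar f\,(1+\log(S_T/S_1))/(\gamma T)$.

*Proof.* See Appendix C. ∎

### C. Convergence analysis for FedSGD-ISCC

Take $\tau=1$, $\sigma=0$ and $\gamma_t=\eta_t=\eta\le1/(2L)$. An error $\varepsilon_t'$ in the aggregated gradient corresponds to $\varepsilon_t=-\eta\varepsilon_t'$ in (1). Theorem 1 then holds with
$$\Xi_t=\mathbb E\|\mathbb E_t\varepsilon_t'\|^2+L\eta\,\mathbb E\|\varepsilon_t'-\mathbb E_t\varepsilon_t'\|^2 .$$
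Since $A_t=0$, Assumption 4 is unnecessary. In contrast to Theorem 2 of [1], neither $\alpha$ nor $\beta$ appears.

### D. The optimal rate for every sensing schedule

From now on, $D_t^n=D_t/N$, while the totals $D_t$ remain arbitrary. Put $v=\sigma^2/(N\tau)$. For $\kappa\ge1$, define
$$e_\kappa(H)=\min\Big\{L\Delta,\ \frac{L\Delta}{\kappa H}+\sqrt{\frac{L\Delta v}{H}}\Big\}.$$
Thus $e_1(H)$ is the usual error after $H$ rounds on a fixed dataset. Let
$$r_t=\min\Big\{r>0:\ e_\kappa\big(\#\{s\le T:\ G\,d(s,t)\le r\}\big)\le r^2\Big\},\qquad\mathcal R_\kappa=\frac1T\sum_{t=1}^Tr_t^2 .\tag{7}$$
In words, $r_t$ is the smallest accuracy at which the objective stays nearly unchanged for long enough to be optimized to that accuracy.

A *gradient method* is any randomized procedure of the following form. In round $t$, device $n$ makes $\tau$ adaptive queries, at arbitrary points, to a stochastic gradient oracle for $F_t^n$. All information is then shared without error, and the server outputs an arbitrary point $w_t$. The method may know all parameters and the entire schedule.

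**Theorem 2.** Fix any schedule and any $L,\Delta,G,\sigma,\alpha,\beta,N,\tau,T$.

(a) With $\varepsilon_t=0$, update (1) with suitable scheduled resets and step sizes satisfies $\mathcal E_T\lesssim\mathcal R_1$ on every instance obeying Assumptions 1–4.

(b) Let $\kappa=1$ if $N\ge2$ and $\beta^2\ge L\Delta$, and let $\kappa=\tau$ otherwise. There is a dimension $q$ such that, for every gradient method, some losses and oracles obeying Assumptions 1–4 force $\mathcal E_T\gtrsim\mathcal R_\kappa$. Every sample loss in these instances is $L$-smooth. If $G^2\ge L\Delta$, every sample loss is also $G$-Lipschitz.

In particular, the dimension-free minimax value of $\mathcal E_T$ is $\Theta(\mathcal R_1)$ if $\tau=1$, or if $N\ge2$ and $\beta^2\ge L\Delta$.

*Proof.* See Appendices D and E. ∎

### E. Performance analysis and discussion

*1) Non-IID data.* Bound (2) requires $\alpha^2<2$ and never falls below order $\beta^2$. In (6), every $\alpha$ is allowed, and $\beta^2$ is multiplied by $A_t$, which vanishes with the local step size.

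*2) Communication errors.* In (6), only the bias is divided by $\gamma_t^2$. The centered error gains a factor $L\gamma_t$ over (2). If $\bar\varepsilon_t=0$ and $\mathbb E\|\varepsilon_t\|^2\le\gamma_t^2\nu^2$, the upper bounds in Theorem 2 and the corollaries below hold with $v+\nu^2$ in place of $v$. This is the case when devices transmit their averaged gradients over aligned channels with noise power at most $\nu^2$.

*3) Sample collection strategy.* We evaluate two schedules, with $\varepsilon_t=0$. The proofs are in Appendix F.

**Corollary 1 (Uniform sensing).** Let
$$W=\Big(\frac{L\Delta G}{T}\Big)^{2/3}+\Big(\frac{L\Delta G\sigma^2}{N\tau T}\Big)^{2/5},$$
and let $T$ be large enough that $W\le\min\{L\Delta,G^2\}$. Under uniform sensing, either reset rule with suitable constant step sizes gives $\mathcal E_T\lesssim W$, while $\mathcal R_1\gtrsim W$.

If $\sigma>0$, then for all fixed $\alpha,\beta,N,\tau$ and all sufficiently large $T$, the minimax error has the order of the second term of $W$. Plain model averaging ($\gamma=\eta\tau$) with resets attains it.

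**Corollary 2 (Burst sensing).** If samples arrive in only $m$ rounds, either reset rule with suitable constant step sizes gives
$$\mathcal E_T\lesssim\frac{mL\Delta}{T}+\sqrt{\frac{mL\Delta\sigma^2}{N\tau T}} .$$

For example, replace $S_t=tD$ by $S_t=D\min\{T,2^{\lceil\log_2t\rceil}\}$. The final dataset has the same size, and each round uses between one and two times as many samples. Since $m\le2+\log_2T$, the exponents improve from $2/3$ and $2/5$ to $1$ and $1/2$, up to logarithms.

## IV. Conclusion

We showed that a gradient bound does not make warm-started FL-ISCC converge, and that resets yield the optimal dependence on the sensing schedule. Two questions remain open. First, when $\tau>1$ and either $N=1$ or $\beta^2<L\Delta$, our bounds differ through the noise-free term of $e_\kappa$. Second, the lower bound uses worst-case data and a general oracle obeying Assumption 3, and it limits the initial gap only for cumulative losses. Further structure, such as sampling that is IID over time, may allow faster rates.

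## Appendix A: Proof of Proposition 1

Take $w_0=0$ and $g=\sqrt{\min\{G^2,L\Delta\}/15}$. Put
$$\Gamma_s=\sum_{i\le s}\gamma_i,\qquad a_s=g\Gamma_{s-1}/2,\qquad b_s=2g\Gamma_s .$$
Every sample of round $s$ has the loss $f_s$ defined by $f_s(0)=\Delta$ and
$$f_s'(w)=\begin{cases}\min\{3g,\ Lw_+,\ L(a_s-w)-g\},&w\le a_s,\\ \min\{0,\ L(w-b_s)_+-g\},&w\ge a_s .\end{cases}$$
This derivative is $L$-Lipschitz with values in $[-g,3g]$, and $3g\le G$.

*Non-negativity.* On $[0,a_s]$,
$$3g-f_s'(w)\le(3g-Lw)_++(4g-L(a_s-w))_+ .$$
Since $b_s-a_s=3a_s+2g\gamma_s$, it follows that
$$\int_0^\infty f_s'\ \ge\ 3ga_s-\frac{25g^2}{2L}-g(3a_s+2g\gamma_s)-\frac{g^2}{2L}\ \ge\ -\frac{15g^2}{L}\ \ge\ -\Delta .$$
The derivative is non-positive on $(-\infty,0]$. On $(0,\infty)$ it is non-negative up to $a_s-g/L$ and non-positive afterwards. Hence $\inf f_s=\min\{f_s(0),f_s(+\infty)\}\ge0$.

*The trajectory.* Let $J_t=[a_t,g\Gamma_t]$. On $J_t$, every $s\le t$ has $f_s'\in[-g,0]$. If also $s\ge t/2$, monotonicity of the steps gives $\Gamma_t\le2\Gamma_s$, so $f_s'=-g$ on $J_t$. Therefore
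$$-g\le F_t'\le-g/2\qquad\text{on }J_t .$$
Suppose that $g\Gamma_{t-1}/2\le w_{t-1}\le g\Gamma_{t-1}$, as holds for $t=1$. Because $\eta_t\tau\le\gamma_t$, all local iterates of round $t$ stay in $J_t$. Thus $w_t-w_{t-1}\in[g\gamma_t/2,g\gamma_t]$. This continues the induction and shows that $w_t\in J_t$. Hence $|F_t'(w_t)|^2\ge g^2/4$. ∎

## Appendix B: Proof of Lemma 2

We omit the index $t$ where possible and write $p=\nabla F_t(\hat w)$. Define
$$\bar g=\frac1\tau\sum_n\rho^n\sum_{i<\tau}g_i^n,\qquad\bar h=\frac1\tau\sum_n\rho^n\sum_{i<\tau}\nabla F^n(w_i^n),$$
$$m=\bar h-\bar\varepsilon/\gamma,\qquad\zeta=\bar g-\bar h-\tilde\varepsilon/\gamma .$$
Then $w_t-\hat w=-\gamma(m+\zeta)$ and $\mathbb E_t\zeta=0$. The gradient noises are orthogonal, so $\mathbb E\|\bar g-\bar h\|^2\le\sigma^2\sum_n(\rho^n)^2/\tau$. This gives $L\gamma\mathbb E\|\zeta\|^2\le2\Xi$.

*1) Local drift.* Let $Z^n=\frac1\tau\sum_{i<\tau}\mathbb E\|w_i^n-\hat w\|^2$. Split each stochastic gradient into its noise, $\nabla F^n(\hat w)$, and the remainder. This yields
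$$\mathbb E\|w_i^n-\hat w\|^2\le3\eta^2\big[i\sigma^2+i^2\,\mathbb E\|\nabla F^n(\hat w)\|^2+i\tau L^2Z^n\big].$$
Averaging over $0\le i<\tau$, we obtain
$$\big(1-\tfrac32A\big)L^2Z^n\le A\Big(\frac{3\sigma^2}{2\tau}+\mathbb E\|\nabla F^n(\hat w)\|^2\Big).$$
Jensen's inequality, Assumption 4 and (3) now give
$$\mathbb E\|\bar h-p\|^2\le L^2\sum_n\rho^nZ^n\le\frac27P_t+\frac{10}7A\Big(\beta^2+\frac{3\sigma^2}{2\tau}\Big).$$
Using $\|a+b\|^2\le\frac74\|a\|^2+\frac73\|b\|^2$, we conclude that
$$\mathbb E\|m-p\|^2\le\tfrac12P_t+4\Xi,\qquad\text{and hence}\qquad\mathbb E\|m\|^2\le3P_t+8\Xi .\tag{8}$$

*2) Descent.* By Lemma 1, $\|\nabla F_c(\hat w)-p\|\le\omega$. Smoothness of $F_c$, together with $\mathbb E_t\zeta=0$ and $L\gamma\le1/2$, gives
$$\mathbb E[F_c(w_t)-F_c(\hat w)]\le\gamma\,\mathbb E\big[-\langle p,m\rangle+\tfrac12\|m\|^2+\omega\|m\|+L\gamma\|\zeta\|^2\big].$$
The first two terms in the bracket sum to $\frac12\|m-p\|^2-\frac12\|p\|^2$. Add $\gamma\omega\mathbb E\|m\|$ to both sides and use $2\omega\|m\|\le\|m\|^2/24+24\omega^2$. By (8), the right side is then at most $\gamma(-P_t/8+24\omega^2+5\Xi)$. This proves (4).

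Finally, $\|\nabla F_t(w_t)\|^2\le3\|p\|^2+3L^2\gamma^2(\|m\|^2+\|\zeta\|^2)$. Taking expectations and using (8) proves (5). ∎

## Appendix C: Proof of Theorem 1

By (5), it suffices to prove, for each interval $I$, that
$$\sum_{t\in I}P_t\lesssim\frac{\Delta}{\gamma_I}+G^2\Omega_I+\sum_{t\in I}\Xi_t .\tag{9}$$

*1) Scheduled resets.* Choose the minimizing $c\in I$. Sum (4) over $I$ with $\omega=2Gd(c,t)$, dropping the term $-\gamma_t\omega\|m_t\|$. The function values telescope to at most $F_c(w_0)-\inf F_c\le\Delta$, which proves (9).

*2) No resets.* Argue in the same way with $c=\min I$. The telescoped sum is at most $\mathbb EF_c(w_{c-1})-\inf F_c$, which proves (c).

For bounded losses, sum (4) over all rounds with $c=t$ and $\omega=0$. Since $F_t-F_{t-1}\le\bar fD_t/S_t\le\bar f\log(S_t/S_{t-1})$, the function values sum to at most $\bar f(1+\log(S_T/S_1))$.

*3) Guarded resets.* Put $c=\min I$, $\gamma=\gamma_I$ and $\omega=2Gd(c,\max I)$. The guard ensures that $F_t(\hat w_t)-\inf F_t\le3\Delta$, so $P_t\le6L\Delta$ by smoothness. This proves (9) if $\omega^2>L\Delta$. Assume therefore that $\omega^2\le L\Delta$.

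The resets divide $I$ into random segments, and
$$\sum_{t\in I}[F_c(\hat w_t)-F_c(w_t)]\le3\Delta+\sum_{\substack{t\in I,\ t>c\\ \text{reset at }t}}[F_c(w_0)-F_c(w_{t-1})].$$
The first reset in the last sum contributes at most $\Delta$. Any later reset, at time $t$, follows a segment $J$ that started from $w_0$. Since $X_t\ge\Delta$ and $F_c-F_t$ is $\omega$-Lipschitz,
$$\begin{aligned}F_c(w_0)-F_c(w_{t-1})&\le-\Delta+\omega\|w_{t-1}-w_0\|\\&\le\gamma\omega\sum_{s\in J}\|m_s\|+\frac{\gamma^2\omega^2}{4\Delta}\Big\|\sum_{s\in J}\zeta_s\Big\|^2 ,\end{aligned}$$
where we used $a-\Delta\le a^2/(4\Delta)$.

For $s<t$, whether $s$ and $t$ lie in the same segment is known after the reset decision of round $t$. Because $\mathbb E_t\zeta_t=0$, summing over all segments of $I$ gives
$$\mathbb E\sum_J\Big\|\sum_{s\in J}\zeta_s\Big\|^2=\sum_{t\in I}\mathbb E\|\zeta_t\|^2 .$$
Using $\omega^2\le L\Delta$ and $L\gamma\mathbb E\|\zeta_t\|^2\le2\Xi_t$, we obtain
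$$\sum_{t\in I}\mathbb E\big[F_c(\hat w_t)-F_c(w_t)-\gamma\omega\|m_t\|\big]\le4\Delta+\frac\gamma2\sum_{t\in I}\Xi_t .$$
Summing (4) now proves (9). ∎

## Appendix D: Proof of Theorem 2(a)

We first extend (7) to the real line. Write $e=e_\kappa$, set $e(0)=\infty$, and put $\ell_t=\log S_t$. The function
$$\delta(a,b)=G\big(1-\exp(-|a-b|)\big)$$
is a metric. It satisfies $\delta(a,b)\le G\min\{1,|a-b|\}$ and $\delta(\ell_s,\ell_t)=Gd(s,t)$. Define
$$n(a,r)=\#\{t\le T:\delta(a,\ell_t)\le r\},\qquad r(a)=\min\{r>0:e(n(a,r))\le r^2\}.$$
The minimum exists by right-continuity in $r$, and $r(\ell_t)=r_t$. Since $n(b,r+\delta(a,b))\ge n(a,r)$ and $n(a,G)=T$,
$$|r(a)-r(b)|\le\delta(a,b),\qquad\sqrt{e(T)}\le r(a)\le\max\{G,\sqrt{e(T)}\}.\tag{10}$$

Now let $\kappa=1$. We use the greedy selection by radii known from facility location [14], [15]. Scan the rounds in order of increasing $r_t$. Make $t$ a *center* unless an existing center $c$ has $Gd(c,t)\le2r_t$. Then assign every round to its nearest center, breaking ties toward the earlier round. The resulting classes are intervals.

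Distinct centers satisfy $Gd(c,c')>2\max\{r_c,r_{c'}\}$. The class $I$ of $c$ therefore contains every $s$ with $Gd(c,s)\le r_c$, so $e(|I|)\le r_c^2$. For $t\in I$ we have $Gd(c,t)\le2r_t$, and thus $r_c\le3r_t$ by (10). Consequently,
$$e(|I|)+G^2d(c,t)^2\le13r_t^2\qquad(t\in I).\tag{11}$$

Schedule resets by this partition. If $e(|I|)=L\Delta$, remain at $w_0$ throughout $I$ by taking $\gamma_I=0$. This costs at most $2L\Delta$ per round. On the other intervals, take
$$\gamma_I=\min\Big\{\frac1{2L},\sqrt{\frac{\Delta}{Lv|I|}}\Big\},$$
and choose $\eta_t$ small enough that
$$\alpha^2A_t\le1/5,\qquad A_t(\beta^2+\sigma^2/\tau)\le L\Delta/T .\tag{12}$$
By (5) and (9), each interval contributes $\lesssim\sum_{t\in I}[e(|I|)+G^2d(c,t)^2]$ to $T\mathcal E_T$. Summing (11) completes the proof. ∎

## Appendix E: Proof of Theorem 2(b)

The chain function and soft projection below are due to Carmon et al. [16]. Hiding a link with a Bernoulli variable follows Arjevani et al. [17], and dividing odd and even links among devices follows Arjevani and Shamir [18]. We add gates that place many chains in one function, and linear terms that open these gates in turn.

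By translation and the scaling $f\mapsto\Delta f(\sqrt{L/\Delta}\,\cdot)$, we may assume that $w_0=0$ and $L=\Delta=1$. We keep the notation of (10). All $O(\cdot)$ constants in this appendix are universal.

*1) Dividing the schedule.* Suppose first that $e(T)\le G^2$. Define
$$a_0=\ell_1,\qquad\varrho_j=r(a_j),\qquad a_{j+1}=a_j+\frac{\varrho_j}{4G},\qquad Q_j=[a_j,a_{j+1}),$$
stopping once $\ell_T$ is covered. By (10), this takes finitely many steps, $\varrho_j\le G$, and $\varrho_{j+1}/\varrho_j\in[3/4,5/4]$. Also, $r_t\le5\varrho_j/4$ whenever $\ell_t\in Q_j$.

Let $M_j$ count the rounds with $\ell_t\in Q_{j-1}\cup Q_j$, where $Q_{-1}=\emptyset$. These rounds satisfy $\delta(a_j,\ell_t)\le\varrho_j/3$. By minimality of $r(a_j)$, we have $e(M_j)>r^2$ for all $r\in[\varrho_j/3,\varrho_j)$. Hence
$$e(M_j)\ge\varrho_j^2 .\tag{13}$$

Let $\mathcal J$ be the set of even indices or the set of odd indices, chosen so that
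$$\sum_{j\in\mathcal J}\ \sum_{t:\,\ell_t\in Q_j}r_t^2\ge\frac12\sum_tr_t^2 .\tag{14}$$

If instead $e(T)>G^2$, then $r(\cdot)\equiv\sqrt{e(T)}$. In that case take $\mathcal J=\{0\}$, $Q_0=\mathbb R$, $M_0=T$ and $\varrho_0=\sqrt{e(T)}$. Both (13) and (14) still hold.

For $j\in\mathcal J$, set $K_j=\lceil8/\varrho_j^2\rceil$ and $\lambda_j=K_j^{-1/2}\le\min\{1,\varrho_j/\sqrt8\}$. When $M_j\ge1$, (13) implies
$$\lambda_j^2\ge\varrho_j^2/9,\qquad K_j\ge4\min\{\kappa M_j,\sqrt{M_j/v}\}.\tag{15}$$

*2) The landscape.* Write $w=(x,y)$. The vector $x$ has one block $x^j\in\mathbb R^k$ for each $j\in\mathcal J$. The vector $y$ has blocks $y^{j,i}\in\mathbb R^k$ for $j\in\mathcal J$ and $1\le i\le K_j$. Draw independent uniform unit vectors $u_{j,0}$ in block $x^j$ and $u_{j,i}$ in block $y^{j,i}$. Let $\Lambda$ multiply block $x^j$ by $\lambda_j$.

Put $B(\xi)=\sqrt{1+\|\xi\|^2}$ and $\Pi=\nabla B$. Then $\|\Pi\|<1$, the Jacobian $D\Pi=(I-\Pi\Pi^\top)/B$ has norm at most 1, and $\|D^2\Pi\|=O(1)$.

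Let $\Psi(a)=0$ for $a\le1/2$ and $\Psi(a)=\exp(1-(2a-1)^{-2})$ otherwise. Define
$$\Phi(b)=\int_{-\infty}^b\exp\Big(\frac{1-s^2}{2}\Big)ds,\qquad\phi(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).$$
These formulas give three properties.

- The function $\phi$ and its first two derivatives are bounded.
- Both $\phi$ and $\nabla\phi$ vanish when $|a|\le1/2$.
- Both partial derivatives are non-positive, and $\partial_b\phi\le-1$ when $|a|\ge1$ and $|b|\le1$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,3/4]$ and 1 on $[7/8,\infty)$. Define the $j$th chain by
$$h_j(Y)=c_1\lambda_j^2\sum_{i=1}^{K_j}\phi(z_{j,i-1},z_{j,i}),\qquad z_{j,0}=1,\quad z_{j,i}=\langle u_{j,i},Y\rangle/\lambda_j .$$
In the orthonormal system $(u_{j,i})_{i\ge1}$, its gradient has $K_j$ entries of size $O(c_1\lambda_j)$, and its Hessian is tridiagonal with entries $O(c_1)$. Its value, gradient and Hessian are therefore $O(c_1)$ in norm. The same holds if the summands receive weights in $[0,3]$. Choose a universal $c_1\le1$ such that
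$$|h_j|\le\frac{1}{16\|\psi'\|_\infty},\qquad\|\nabla h_j\|\le\frac12 .\tag{16}$$

Set $R=8/c_1$, and from now on evaluate $h_j$ and $z_{j,i}$ at $Y=R\,\Pi(y/R)$. Define the *gates* and *links*
$$\chi_j=\langle u_{j,0},\Pi(\Lambda x)\rangle,\qquad U_{j,i}(w)=c_1\lambda_j^2\,\psi(\chi_j)\,\phi(z_{j,i-1},z_{j,i}).$$
Since $\sum_j\chi_j^2<1$, at most one $j$ has $\chi_j\ge3/4$ at any point. Thus at most one chain contributes to any value or derivative.

*3) The samples.* Let $\vartheta(a)=\lambda_ju_{j,0}$ on $Q_j$ for $j\in\mathcal J$. Interpolate linearly between these intervals, and extend constantly at both ends. Put
$$\theta_1=\vartheta(\ell_1),\qquad\theta_t=\frac{S_t\vartheta(\ell_t)-S_{t-1}\vartheta(\ell_{t-1})}{D_t}\quad(t\ge2,\ D_t>0).$$
If $e(T)\le G^2$, then $\|\vartheta\|\le G$, and the slope on an intermediate interval $Q_j$ is at most
$$\frac{4G(\lambda_{j-1}+\lambda_{j+1})}{\varrho_j}\le\frac{4G}{\sqrt8}\Big(\frac43+\frac54\Big)\le4G .$$
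Hence $S\mapsto S\vartheta(\log S)$ is $5G$-Lipschitz, and $\|\theta_t\|\le5G$. If $e(T)>G^2$, then all $\theta_t$ are equal, and $G<1$.

If $\kappa=\tau$, let $\mu_i^n=1$ for all $i,n$. Otherwise, divide the devices into groups of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$, which hold the odd and even indices $i$ respectively. Let $\mu_i^n$ be $N$ divided by the size of the group if device $n$ holds $i$, and zero otherwise. In both cases, $\mu_i^n\in[0,3]$ and its average over $n$ is 1.

Every sample in $\mathcal D_t^n$ has loss
$$c_0\Big[B(\Lambda x)+R\big(B(y/R)-1\big)-\langle\theta_t,x\rangle+\sum_{j,i}\mu_i^nU_{j,i}(w)\Big].$$
It follows that
$$F_t=c_0\Big[B(\Lambda x)+R\big(B(y/R)-1\big)-\langle\vartheta(\ell_t),x\rangle+\sum_j\psi(\chi_j)h_j\Big].\tag{17}$$

For a sufficiently small universal $c_0$, the required properties hold.

- Sample Hessians are $O(c_0)$, so sample losses are 1-smooth.
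- The vector $\vartheta$ is a convex combination of the $\lambda_ju_{j,0}$, so $\langle\vartheta,x\rangle\le B(\Lambda x)$. Thus $F_t\ge-c_0$, while $F_t(0)=c_0$. This gives Assumption 1.
- Batch gradients differ by at most $10c_0G$, which gives Assumption 2.
- If $G\ge1$, sample gradients have norm $O(c_0(1+G))\le G$.
- If $\kappa=\tau$, the devices are identical. Otherwise $\|\nabla F_t^n-\nabla F_t\|=O(c_0)\le1\le\beta$. In both cases Assumption 4 holds with $\alpha=1$.

*4) Unfinished chains force a large gradient.* We claim that, for $j\in\mathcal J$ and $\ell_t\in Q_j$,
$$|z_{j,K_j}|<1\quad\Longrightarrow\quad\|\nabla F_t(w)\|\gtrsim\lambda_j .\tag{18}$$

If $\chi_j\le7/8$, then by (16) and (17) the derivative of $F_t/c_0$ along $u_{j,0}$ is at most
$$\lambda_j\chi_j-\lambda_j+\lambda_j/16\le-\lambda_j/16 .$$

If $\chi_j>7/8$, then, with $B$ and $\Pi$ evaluated at $y/R$,
$$\nabla_yF_t/c_0=\Pi+B^{-1}(I-\Pi\Pi^\top)\nabla h_j .$$
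For $\|y\|\ge R$, this has norm at least $1/\sqrt2-1/2\ge\lambda_j/5$. For $\|y\|<R$, take the first $i$ with $|z_{j,i}|<1$. The third property of $\phi$ gives $\langle u_{j,i},\nabla h_j\rangle\le-c_1\lambda_j$. Moreover, $|\langle u_{j,i},\Pi\rangle|\le\lambda_j/R$ and $1\le B\le\sqrt2$. Therefore
$$\langle u_{j,i},\nabla_yF_t/c_0\rangle\le-\frac{c_1\lambda_j}{\sqrt2}+\frac{3\lambda_j}{2R}\le-\frac{c_1\lambda_j}{2}.$$
This proves (18).

*5) The oracle.* At a query $w$, put $i_j(w)=1+\max\{i\ge0:|z_{j,i}|>1/2\}$. For each $j$, draw a fresh Bernoulli variable $b_j$ with mean $\pi_j=1/(1+\sigma^2K_j)$. Return $\nabla F_t^n(w)$, except that the gradient of link $(j,i_j(w))$, if this link exists, is multiplied by $b_j/\pi_j$.

This oracle is unbiased. Only one chain contributes and $\|\nabla U_{j,i}\|=O(\lambda_j)$, so its variance is at most
$$O(c_0^2\lambda_j^2)\,\frac{1-\pi_j}{\pi_j}=O(c_0^2\sigma^2)\le\sigma^2$$
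for small $c_0$. Thus Assumption 3 holds.

*6) What a method can learn.* We define a process that *releases* vectors to devices.

- The vector $u_{j,0}$ is released to everyone at the start of the first round with $\ell_t\ge a_{j-1}$, or of round 1 if $j=0$.
- Thereafter, whenever device $n$ has chosen a query point, let $u_{j,i}$ be its first unreleased vector in chain $j$, if any. This vector is released to the device if $b_j=1$ and $\mu_i^n\ne0$.
- Released vectors are shared at the end of each round, before the output is chosen.

The release times depend only on the Bernoulli variables. The linear terms present in round $t$ involve only released vectors.

Consider an auxiliary run in which each answer is computed with all vectors still unreleased to that device replaced by zero. Condition on the Bernoulli variables and on the method's randomness. Each query point or output of this run is then independent of the vectors that were unreleased to its author when it was chosen.

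A uniform unit vector $u\in\mathbb R^k$ satisfies $\mathbb E\langle u,Y\rangle^2=\|Y\|^2/k$ for fixed $Y$. Also, $\|\Pi\|<1$, and the numbers of points and vectors do not depend on $k$. By Chebyshev's inequality and a union bound, for large $k$ the following event $\mathcal H$ has probability at least $3/4$: at every query and output of the auxiliary run, each $\chi_j$ or $z_{j,i}$ whose vector was unreleased when that point was chosen has absolute value at most $1/2$.

On $\mathcal H$, the true and auxiliary runs coincide, by induction over the queries. Indeed, fix a query and a chain $j$. If $u_{j,0}$ is unreleased, the chain contributes zero to both answers. If all its vectors are released, the contributions are identical. Otherwise, let $u_{j,i}$ be the first vector unreleased before the query. Both runs have the same index $i_j(w)\le i$, and:

- links before $i$ involve only released vectors;
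- links after $i$ have zero gradient;
- link $i$ contributes only if $i_j(w)=i$, $b_j=1$ and $\mu_i^n\ne0$, in which case $u_{j,i}$ has just been released.

*7) Conclusion.* Fix $t$ with $\ell_t\in Q_j$ and $j\in\mathcal J$. By the end of round $t$, releases in chain $j$ have been possible for at most $M_j$ rounds. Each round releases at most $\kappa$ of the vectors $u_{j,1},\dots,u_{j,K_j}$. This is clear for $\kappa=\tau$, and otherwise it holds because no device holds two consecutive links.

If $K_j\ge4\kappa M_j$, the last vector is therefore still unreleased. Otherwise, (15) gives $v>0$ and $K_j^2\ge16M_j/v$. The expected number of successes $b_j=1$ in these rounds is then at most
$$M_jN\tau\pi_j\le\frac{M_j}{vK_j}\le\frac{K_j}{16}.$$
By Markov's inequality, the last vector has been released with probability at most $1/16$.

In either case, with probability at least $1/2$, the event $\mathcal H$ holds and $u_{j,K_j}$ is unreleased. Then $|z_{j,K_j}(w_t)|\le1/2$. By (18) and (15),
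$$\mathbb E\|\nabla F_t(w_t)\|^2\gtrsim\lambda_j^2\gtrsim r_t^2 .$$
Summing and using (14) gives $\mathcal E_T\gtrsim\mathcal R_\kappa$ on average over the vectors $u_{j,i}$. Some fixed choice of these vectors therefore attains the bound. ∎

## Appendix F: Proofs of the Corollaries

*1) Corollary 1, upper bound.* For an integer $m\ge1$, use the non-empty intervals among
$$I_j=\{t:\ T((j-1)/m)^3<t\le T(j/m)^3\},\qquad1\le j\le m .$$
Singletons have $\Omega_{I_j}=0$. The other intervals have $|I_j|\le6Tj^2/m^3$ and $d(\min I_j,\max I_j)\le3/j$. Thus $\sum_j\Omega_{I_j}\le54T/m^2$ under either reset rule. With $m=\lceil(G^2\gamma T/\Delta)^{1/3}\rceil$, Theorem 1 gives
$$\mathcal E_T\lesssim\frac{\Delta}{\gamma T}+\Big(\frac{G\Delta}{\gamma T}\Big)^{2/3}+L\gamma v+A\Big(\beta^2+\frac{\sigma^2}{\tau}\Big).$$
Take $\gamma=\min\{1/(2L),(G\Delta/T)^{2/5}(Lv)^{-3/5}\}$, and choose $\eta$ as in (12). The second and third terms are $\lesssim W$. The first is then $\lesssim W^{3/2}/G\le W$, and the fourth is at most the first.

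If $\sigma>0$ and we instead take $\eta=\gamma/\tau$, then $A=O(T^{-4/5})$ for fixed parameters. For large $T$, condition (3) holds and the fourth term is negligible.

*2) Corollary 1, lower bound.* Under uniform sensing, $d(s,t)\ge|s-t|/T$. Hence $r_t^2\ge e_\kappa(1+2Tr_t/G)$.

If $Tr_t>G$, then $r_t^2\ge e_\kappa(3Tr_t/G)$. So either $r_t^2\ge L\Delta\ge W$, or both
$$r_t^3\ge\frac{L\Delta G}{3\kappa T}\qquad\text{and}\qquad r_t^5\ge\frac{L\Delta Gv}{3T}.$$
If $Tr_t\le G$ and $\kappa=1$, then $r_t^2\ge e_1(3)\ge L\Delta/3\ge W/3$. Together these prove $\mathcal R_1\gtrsim W$.

For general $\kappa$, the bound $r_t^2\ge L\Delta/(\kappa T)$ forces $Tr_t>G$ once $T>\kappa G^2/(L\Delta)$. Then $\mathcal R_\kappa\gtrsim(L\Delta Gv/T)^{2/5}$, which is the dominant term of $W$ for $\sigma>0$ and large $T$. Theorem 2(b) completes the proof.

*3) Corollary 2.* Start a new interval at each of the $m$ sensing rounds, so that every $\Omega_I$ is zero. Apply Theorem 1 with $\gamma=\min\{1/(2L),\sqrt{m\Delta/(LvT)}\}$ and $\eta$ as in (12). ∎

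## References

[1] Y. Liang, Q. Chen, and H. Jiang, "Federated learning with integrated sensing, communication, and computation: Frameworks and performance analysis," arXiv:2409.11240, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," *AISTATS*, 2017.

[3] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[4] J. Wang, Q. Liu, H. Liang, G. Joshi, and H. V. Poor, "Tackling the objective inconsistency problem in heterogeneous federated optimization," *NeurIPS*, 2020.

[5] X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, "Optimized power control design for over-the-air federated edge learning," *IEEE J. Sel. Areas Commun.*, 2022.

[6] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," arXiv:2610.04718, 2026.

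[7] L. Jiang, K. Meng, and C. Masouros, "ISAC for AI: Sensing scheduling for training-efficient data distributions in federated learning," arXiv:2612.07672, 2026.

[8] I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher, "Efficient continual finite-sum minimization," arXiv:2406.04731, 2024.

[9] M. F. Ul Abrar, N. Michelusi, and E. G. Larsson, "Distributed optimization with streaming data: A temporal weighting perspective," arXiv:2608.09565, 2026.

[10] E. Hazan, K. Singh, and C. Zhang, "Efficient regret minimization in non-convex games," *ICML*, 2017.

[11] Z. Guan, Y. Zhou, and Y. Liang, "On the hardness of online nonconvex optimization with single oracle feedback," *ICLR*, 2024.

[12] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[13] B. O'Donoghue and E. Candès, "Adaptive restart for accelerated gradient schemes," *Found. Comput. Math.*, 2015.

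[14] R. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. Comput.*, 2003.

[15] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler, "Facility location in sublinear time," *ICALP*, 2005.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[18] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.
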